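# A sharp threshold for expertise in a forecasting game with many answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster can study a question or copy other forecasters. For a yes-or-no question, Curty and Marsili found that about $\sqrt N$ out of $N$ selfish agents choose to study. We ask how this number depends on the number $M$ of possible answers. Informed agents are right with probability $p$ and otherwise err at random. Herders start from random guesses and repeatedly adopt the most frequent of $K\ge3$ freshly sampled forecasts. For fixed $p,K$ and $N,M\to\infty$, we prove that the population passes from a wrong consensus to the right one at a sharp, explicit number of informed agents, and that every pure Nash equilibrium lies at this threshold. When $M\gg\sqrt{N/\ln N}$, the threshold is asymptotic to $0.4475\ldots\times(\ln N)/p$, whatever the value of $K$.

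---

Many questions put to a crowd have more than two answers: which technology will prevail, which firm will fail, what next year's earnings will be. Such questions are harder for an individual, but they need not be harder for a population. Those who know the answer agree with each other, whereas those who guess are scattered. Imitation may then single out the truth even if very few people know it. It may equally amplify a chance agreement among the ignorant, much as in an information cascade [1].

Ref. [2] cast the choice between knowing and imitating as a game, and argued that for a binary event the equilibrium number of informed agents is of order $\sqrt N$. Ref. [3] refined the calculation with a Langevin equation. That diversity of opinion helps a committed minority was observed for the naming game in Ref. [4].

Rigorous work on the plurality rule with many opinions has centred on populations with no informed agents. For $K=3$, the worst-case consensus time is $\min(M,\sqrt N)$ up to logarithms [5]. Ref. [6] extends this to all $K$ under parallel updates, and shows that a lead of a large multiple of $\sqrt{N\ln N}$ secures victory. For $K=3$ and $M=O(N^{1/3}/\sqrt{\ln N})$, convergence survives an adversary who alters $O(\sqrt N/M^{3/2})$ opinions per round [7]. These results do not tell when a small stubborn group, with no significant initial lead, selects the winner.

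In this letter we locate that threshold to within a factor $1+o(1)$, for any rate of growth of $M$. The outcome is decided by a race between the truth, which is fed steadily by the informed agents, and the luckiest wrong answer, which grows by a large deviation. For open-ended questions, a logarithmic number of informed agents is necessary and sufficient to win.

Let there be $N$ agents and $M$ answers, of which one, $E$, is right. We allow $M=\infty$, meaning a continuum of answers in which random guesses never coincide. Each of $n$ informed agents independently forecasts $E$ with probability $p\in(0,1)$, and a uniformly random wrong answer otherwise. These forecasts never change.

The $H=N-n$ herders start from independent uniform guesses. At rate one, each herder samples $K\ge3$ agents uniformly with replacement and adopts the most frequent forecast in the sample, breaking ties uniformly. The sample is drawn afresh at each update. (Refs. [2,3] keep it fixed in the model, but treat the sampled forecasts as independent draws in the calculations.) Forecasts are collected at any time $t_N$ with $\sqrt{N\ln N}\le t_N\le N^{O(1)}$, and $q(n)$ is the probability that a given herder is then right.

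We first take $n$ as given, and come to the game afterwards. Set
$$\kappa=\tfrac12(K-1)(K-2),\qquad \Lambda=\ln N,\qquad \ell=\sqrt{N\Lambda/\kappa},\qquad \tau=\ell/\Lambda .$$
Throughout, $p$ and $K$ are fixed, $N\to\infty$, $M\to\infty$ or $M=\infty$, and $N/(M\ell)\to\alpha\in[0,\infty]$. For $\alpha<\infty$ and $h>0$, let
$$R(u)=\sqrt{\frac{(u-\alpha)^2}4+\frac hu},\qquad P(u)=R(u)-\frac{u-\alpha}2, \tag{1}$$
$$I_A(h)=\int_\alpha^A\frac{P^2}{2R}\,du,\qquad T_A(h)=\int_\alpha^A\frac{du}{2uR},\qquad \Theta(\zeta)=\int_\alpha^\infty\frac{du}{\zeta+u(u-\alpha)} .$$
Both $I_\infty$ and $\Theta$ are continuous, strictly monotone maps of $(0,\infty)$ onto itself. Hence the equations
$$I_\infty(h_*)=\tfrac12,\qquad \Theta(\zeta_\alpha)=T_\infty(h_*) \tag{2}$$
determine $h_*$ and $\zeta_\alpha$. The critical number of correctly informed agents is
$$z_c=\begin{cases}\zeta_\alpha\ln N, & \alpha<\infty,\\[2pt] \sqrt{2\kappa N\ln M}\,/M, & \alpha=\infty .\end{cases} \tag{3}$$
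Note that $z_c\to\infty$ and $z_c=O(\Lambda+\ell/M)$. We write w.h.p. for "with probability tending to one".

**Theorem.** *Under these assumptions, fix $\varepsilon\in(0,1)$.*

*(i) If $pn\le(1-\varepsilon)z_c$, then w.h.p. all but $o(N)$ agents give the same wrong answer, and $q(n)\to0$.*

*(ii) If $pn\ge(1+\varepsilon)z_c$ and $n<N$, then $\liminf q(n)>p$. If moreover $n=o(N)$, then w.h.p. all but $o(N)$ agents are right, and $q(n)\to1$.*

In order to prove this, we first describe the rule. Let $Y_a=Ny_a=X_a+z_a$ count the agents giving answer $a$, of whom $X_a$ are herders and $z_a$ are informed. Put $U=N\bar y=\max_aY_a$ and $s_k=\sum_ay_a^k$. Let $\rho_a=y_ar_a$ be the probability that an updating herder adopts $a$. Below, $c$ and $C$ are positive constants which may depend on fixed parameters, but not on $N$.

Classify samples by their pattern of coincidences and use inclusion-exclusion. This gives $r_a=Q(y_a,s_2,\dots,s_{K-1})$, with a polynomial $Q$ depending only on $K$. On a sample without repetitions, the rule copies a random member. On a sample with a single repeated pair, it selects that pair with probability $1$ rather than $2/K$. Therefore
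$$r_a=1+\kappa(y_a-s_2)+O(\bar y^2),\qquad |r_a-r_b|\le C|y_a-y_b|, \tag{4}$$
where the remainder collects the other monomials of $Q$. We also need
$$r_a-r_b\ge c\,(y_a-y_b)\quad\text{if }y_a\ge y_b\text{ and }y_a\ge\bar y/2 . \tag{5}$$

Such a bound is proved for the leading answer in Ref. [6], also by exchanging $a$ and $b$. For fixed $K$ the argument is short. Fix the positions and values of the sampled answers other than $a,b$, leaving $k$ positions. Let $\nu_i$ be the probability that $a$ is adopted when it fills $i$ of them. The contribution to $r_a-r_b$ is the probability of the fixed part times
$$\sum_{i\ge\max(1,k/2)}\binom ki\nu_i\left(y_a^{i-1}y_b^{k-i}-y_b^{i-1}y_a^{k-i}\right).$$
Only the term $i=k/2$ can be negative. If it is, then $\nu_i\le\frac12$ and $\nu_{i+1}=1$, so the next term compensates it, because $\binom k{i+1}\ge\frac12\binom ki$. The term $i=k=K$ is never used in this way, and it gives (5) when $\bar y$ is bounded below. When $\bar y$ is small, (5) follows from the samples with $k=2$ and all other answers distinct, which contribute $\kappa(1-O(\bar y))(y_a-y_b)$.

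The count $Y_a$ rises by one at rate $(H-X_a)\rho_a$ and falls by one at rate $X_a(1-\rho_a)$. Its total jump rate is at most $(K+1)Y_a$. Writing $\mathcal L$ for the drift, we have $\mathcal LY_a=H\rho_a-Y_a+z_a$. A gap $D=Y_a-Y_b$ thus obeys
$$\mathcal LD=\frac HN\Big[(r_a-1)D+Y_b(r_a-r_b)\Big]+z_a-z_b-\frac nND . \tag{6}$$
If $a$ leads every other answer by at least $g\ge0$, then (5) gives
$$r_a-1=\sum_by_b(r_a-r_b)\ge c(1-y_a)g/N . \tag{7}$$

Second moments show that, in probability,
$$z_E=pn+O(\sqrt n),\qquad \max_{a\ne E}z_a\le1+O\!\left(\frac n{\sqrt M}\right),\qquad \sum_a\Big(X_a(0)-\frac HM\Big)^2=O(N). \tag{8}$$
We condition on these initial data. Answers without supporters never acquire any, so union bounds involve at most $N+1$ answers. We pass to subsequences freely.

Three tools will be used. The first is Freedman's inequality [8]. A martingale started at $0$, with jumps of size at most $2$ and predictable variation at most $V$, ever exceeds $x$ with probability at most $\exp[-x^2/(2V+4x)]$.

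The second replaces independence between answers. Let $f_a\in[0,1]$ be processes such that $f_a$ jumps only when $Y_a$ does, and in the same direction. An update raises one count and lowers another, so the cross terms in a product are nonpositive:
$$\mathcal L\prod_a(1-f_a)\le-\sum_a(\mathcal Lf_a)\prod_{b\ne a}(1-f_b). \tag{9}$$

The third is a barrier estimate. Let $Z=U-Y_b-g(t)$ with $0\le\dot g\le N$. Suppose that, up to some stopping time, a current leader $a$ satisfies
$$\mathcal L(Y_a-Y_b)-\dot g\ge\omega\,\ell\,\bar y\quad\text{whenever }0\le Z\le\ell, \tag{10}$$
where $\omega\to\infty$. Then the probability that $Z$, started at or above $\ell$, reaches $0$ before that time and before $t_N$ is smaller than any power of $N$.

To see this, take $\theta=c\,\omega\ell/N$, decreasing $\omega$ if necessary so that $\theta\le\frac12$. After a jump we still have $U\ge Y_a$, and $Y_a-Y_b$ jumps at rate $O(N\bar y)$. For small $c$ this gives $\mathcal Le^{-\theta Z}\le0$ in the strip, while $\mathcal Le^{-\theta Z}\le CNe^{-\theta\ell}$ above it. The probability is thus at most $(1+CNt_N)e^{-\theta\ell}$, and $\theta\ell\gg\Lambda$.

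The heart of the proof is the following statement.

**(A) The race.** *There is $\Delta_0\gg\ell$ such that w.h.p., at some time $o(\ell)$, we have $U-Y_E\ge\Delta_0$ in case (i), whereas $E$ leads every other answer by $\Delta_0$ in case (ii).*

By a diagonal argument it suffices to obtain each fixed multiple of $\ell$. We let $A$ be a large constant and distinguish three regimes.

Let us begin with **$\alpha<\infty$ and $n=O(\Lambda)$**. We may assume $pn/\Lambda\to\zeta\ge0$. By (8), w.h.p. $z_a\le1$ for all $a\neq E$, and all the variables $u_a=X_a/\ell$ start at $\alpha+o(1)$. We follow the process for a time $O(\tau)$, stopping it when some $u_a$ reaches $A$.

To leading order, the answers interact only through $v=s_2-1/M=\sum_a(y_a-1/M)^2$. We have
$$s_3-s_2^2=\sum_ay_a(y_a-s_2)^2\le\sum_ay_a(y_a-1/M)^2\le\bar yv .$$
Hence (4) gives $\mathcal Lv\le2\kappa(s_3-s_2^2)+O(1/N)\le Cv/\tau+C/N$. So $e^{-Ct/\tau}(v+\tau/N)$ is a supermartingale, and w.h.p. $v$ stays below $\ell/(N\sqrt\Lambda)$. We also stop if this bound fails.

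Since $\kappa\ell/N=1/\tau$, before stopping the rates of $x=X_a=\ell u$ are the common factor $1-\rho_a=1-o(1)$ times
$$\text{down: }\ x,\qquad\quad\text{up: }\ (x+z_a)\Big[1+\frac{u-\alpha+e}{\tau}\Big], \tag{11}$$
where $|e|\le e_N$ for a deterministic $e_N\to0$.

For $a=E$, measure time in units of $\tau$. The drift of $u_E$ is $\zeta+u_E(u_E-\alpha)+o(1)$, and its martingale part has variance $O(1/\Lambda)$. By Doob's and Gronwall's inequalities, $u_E$ follows, up to $o(1)$, the solution of
$$\dot u=\zeta+u(u-\alpha),\qquad u(0)=\alpha . \tag{12}$$
This solution explodes at time $\Theta(\zeta)$, with $\Theta(0)=\infty$.

For the wrong answers, consider a chain with rates (11) and $z_a=0$, started at $x=(\alpha+o(1))\ell$ with $x\ge1$. Let $S\tau\le\infty$ be the time at which it reaches $A\ell$. Define $R_\eta$ and $P_\eta$ by replacing $h/u$ with $h/(u+\eta)$ in (1), so that $P_\eta^2+(u-\alpha)P_\eta=h/(u+\eta)$. Take the test function
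$$\psi(x)=x\exp\Big(\Lambda\int_0^{x/\ell}P_\eta\,du\Big).$$
For $\Lambda^{-3}\le\eta\le1$, the derivatives of $P_\eta$ are bounded by powers of $\Lambda$, and $uP_\eta$ is bounded. Taylor expansion in the step $1/\ell$ gives, uniformly for $1\le x\le A\ell$,
$$\frac{\tau\mathcal L\psi}{\psi}=\Lambda h-\frac{\Lambda h\eta}{u+\eta}+2P_\eta+uP_\eta'+o(\Lambda). \tag{13}$$

For fixed $\eta$, the right side is at most $\Lambda(h+o(1))$. For $\eta=\Lambda^{-3}$, it is at least $\Lambda(h-o(1))$. Indeed $|uR_\eta'|\le(u+R_\eta)/2$, so $2P_\eta+uP'_\eta\ge\frac32R_\eta-O(1)$, whereas $\Lambda h\eta/(u+\eta)\le\Lambda\sqrt{h\eta}\,R_\eta=o(R_\eta)$.

Apply optional stopping to $\psi$, discounted at these two rates, and recall that $\psi(0)=0$. Letting $\eta\downarrow0$ in the first bound and using continuity in $h$, we obtain
$$\big\langle e^{-\Lambda hS}\big\rangle=\frac x\ell\,N^{-W(h)+o(1)},\qquad W(h)=\int_\alpha^AP\,du, \tag{14}$$
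for every $h>0$, uniformly over our initial values. Differentiation gives $W'=T_A$ and $W-hW'=I_A$.

We now use the standard tilting argument [9]. Since $W$ is differentiable, (14) and Chernoff's bound show that $S$ concentrates at $T_A(h)$ under the law weighted by $e^{-\Lambda hS}$. Removing the weight gives the lower bound below, and Markov's inequality gives the upper one:
$$\begin{aligned}{\rm Prob}\{S\le t\}&\ge\frac x\ell\,N^{-I_A(h)-o(1)}\quad\text{for fixed }t>T_A(h),\\ {\rm Prob}\{S\le T_A(h)\}&\le\frac x\ell\,N^{-I_A(h)+o(1)}.\end{aligned} \tag{15}$$

The upper bound used only a supermartingale, so it holds for the stopped process $X_a$ itself. For the $O(\Lambda)$ wrong answers with $z_a=1$, it holds without the factor $x/\ell$. For these we drop the prefactor $x$ from $\psi$, and find again $\tau\mathcal L\psi/\psi\le\Lambda(h+o(1))$ for fixed $\eta$. The factors $x/\ell$ of the remaining wrong answers add up to $(1-o(1))N/\ell=N^{1/2+o(1)}$. This is the origin of the $\frac12$ in (2).

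Suppose $\zeta>\zeta_\alpha$. Choose $h>h_*$ and $A_0<\infty$ with $I_{A_0}(h)>\frac12$ and $T_{A_0}(h)>\Theta(\zeta)$, and let $A>A_0$. By (15), w.h.p. no wrong answer of the stopped process reaches $A_0\ell$ by time $\tau T_{A_0}(h)$. By (12), $E$ reaches $A\ell$ before then. Its lead is at least $(A-A_0)\ell-1$, and $A$ is arbitrary.

Suppose instead $\zeta<\zeta_\alpha$, and choose $T_\infty(h_*)<t'<t''<\Theta(\zeta)$. Let $f(t,x)$ be the probability that the chain (11) with $z_a=0$ and $e=-e_N$, started from $x$ at time $t$, reaches $A\ell$ by time $t'\tau$. For $t\ge t'\tau$, put $f=1_{x\ge A\ell}$. For each wrong answer with $z_a=0$, set
$$f_a(t)=f\Big(\int_0^t(1-\rho_a)\,ds,\ X_a(t)\Big).$$
The function $f$ is nondecreasing in $x$, and $e\ge-e_N$. Its backward equation therefore gives $\mathcal Lf_a\ge0$. By (9), $\prod_a(1-f_a)$ is a supermartingale.

The initial value of this product tends to zero, because $\sum_af_a(0)\ge N^{1/2-I_A(h_*)-o(1)}\to\infty$. If the process has not been stopped by time $t''\tau$, the product equals one. Hence w.h.p. some answer reaches $A\ell$ by that time. By (12), $u_E$ is then below a constant independent of $A$. This proves (A) in the first regime.

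Consider next **$\alpha=\infty$ and $n=O(\ell/M)$**, so that $M=o(\sqrt N)$. Let $\xi_a=Y_a-N/M$, and stop when some $|\xi_a|$ exceeds $3A\ell$. Since $\sum_a\xi_a=0$ and $\ell\ll N/M$, we have $s_k=M^{1-k}+O(M\ell^2/N^2)$. Expanding $Q$ about the uniform state, where it equals one, gives
$$\mathcal L\xi_a=\gamma\xi_a+z_a+O(\Lambda+n/M),\qquad\gamma=(\kappa+o(1))/M ,$$
with $\gamma$ deterministic.

Put $w=\sqrt{2N\ln M/\kappa}$, so that $z_c\sim\gamma w$, and let $m=\max(w,pn/\gamma)$. Then $m\le C_0\ell$, with $C_0$ independent of $A$. Also $M\Lambda=o(w)$: this is clear for $M\le N^{1/4}$, and otherwise $w\asymp\ell$ and it follows from $\alpha=\infty$. Integrating and using (8), we get, uniformly in $a$ and $t$,
$$e^{-\gamma t}\xi_a(t)=B_a(t)+1_{a=E}\,\frac{pn}\gamma(1-e^{-\gamma t})+o(m). \tag{16}$$
Here $B_a$ is a martingale with jumps of size at most one and predictable variation
$$V_a(t)=(1+o(1))\frac N\kappa(1-e^{-2\gamma t}).$$

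Freedman's inequality gives, w.h.p., $\sup_t|B_E|=o(w)$ and $\sup_{a,t}|B_a|\le(1+o(1))w$. So w.h.p. we do not stop before the time $t_1=o(\ell)$ defined by $e^{\gamma t_1}m=A\ell$. In case (ii), the lead of $E$ at $t_1$ is at least
$$A\ell\Big(\frac{\varepsilon}{1+\varepsilon}-\frac{C_0}A-o(1)\Big),$$
as required.

In case (i), $m=w$ and $\xi_E(t_1)\le(1-\varepsilon+o(1))A\ell$. It suffices to find a wrong answer with $B_a(t_1)>(1-\varepsilon/2)w$. Let $\Phi$ be the standard normal distribution function, and set
$$f_a=\Phi\Big(\frac{B_a-w}{\sqrt{V-V_a}}\Big),\qquad V=(1+\delta)\frac N\kappa .$$
The heat equation cancels the drift of $f_a$ through second order, leaving $|\mathcal Lf_a|\le CN^{-3/2}\dot V_a$. Moreover $f_a(0)=M^{-1/(1+\delta)+o(1)}$. By (9), the mean of $\prod_{a\ne E}(1-f_a)$ for the stopped process is at most
$$(1-f_a(0))^{M-1}+O(M/\sqrt N)\to0 .$$
Now take $\delta$ small and $A$ large. If there is no stopping and all wrong answers have $B_a(t_1)\le(1-\varepsilon/2)w$, then each $f_a(t_1)\le M^{-2}$, and the product is near one. This event therefore has vanishing probability.

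There remains the regime **$n\gg\Lambda+\ell/M$**, which occurs only in case (ii). If $n\gg\ell$, then (A) holds at time zero by (8). If $n=O(\ell)$, take $A>n/\ell+1$, so that all gaps $Y_E-Y_b$ start in $[-o(\ell),A\ell]$. Stop when one of them exceeds $4A\ell$ in absolute value.

Until then $\ell\bar y=O(\ell/M+\Lambda)=o(n)$, so by (4), (6) and (8) each gap has drift $(p+o(1))n$. Over a time $2A\ell/(pn)$, the martingale parts have predictable variation $o(N)$. By Freedman's inequality they are all $o(\ell)$ w.h.p. Thus there is no stopping, and every gap ends above $A\ell$. This completes the proof of (A).

It remains to show that the result of the race is final. The next two steps adapt the scheme of Refs. [5,6], in which ties are broken and a lead is then amplified, to the presence of informed agents.

**(B) A single wrong leader emerges.** *In case (i) there is $\Delta\gg\ell$ such that w.h.p., at some time $o(\ell)$, a wrong answer leads all others by $\Delta$.*

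Start when $U-Y_E$ first reaches $\Delta_0$, and let $U_0\ge\max(\Delta_0,N/M)$ be the value of $U$. Choose $\ell\ll\Delta\ll\Delta_0$ with $\Delta\le\ell\sqrt\Lambda$. We follow the process for a time $t_2=C_1N\Lambda/U_0=o(\ell)$, with $C_1$ a large constant.

By (7), a leader has drift at least $-n\bar y$. Hence $\mathcal L(U_0-U)_+^2\le C(nU_0^2/N+U_0)$. The probability that $U$ falls to $U_0/2$ within this period is thus $O(n\Lambda/U_0+N\Lambda/U_0^2)=o(1)$. We stop if it does. Until then, (3) and (8) give
$$n=O(\ell\bar y),\qquad \Delta=o(U),\qquad \max_{a\neq E}z_a=o(\sqrt N\,\bar y).$$

By (5)–(7), a gap $D\in[\Delta,\Delta+\ell]$ from the leader has drift at least $c\Delta\bar y$. This is (10) with $g=\Delta$. So w.h.p. no answer which is ever $2\Delta$ behind $U$ comes back to within $\Delta$ of it. This applies in particular to $E$.

Now let two wrong answers $a,b$ both be within $2\Delta$ of $U$, say with $D=Y_a-Y_b\ge0$. By (4) and (7), $r_a-1\ge-C\Delta/N$. Then (5) and (6) give
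$$\mathcal LD\ge cD\bar y-o(\sqrt N\,\bar y).$$
The variance rate $\sigma^2$ of $D$ lies between $cN\bar y$ and $CN\bar y$. For the lower bound, note that $y_a\le0.6$, so $X_a(1-\rho_a)\ge0.4^KX_a$.

Take $\phi=1/\cosh(\theta D)$ with $\theta=\delta/\sqrt N$, and write $\chi=\tanh(\theta D)\le\theta D$. For a small constant $\delta$, Taylor expansion gives
$$\mathcal L\phi/\phi\le-c\bar y\chi^2+\theta^2\sigma^2\left(\chi^2-\tfrac12\right)+o(\bar y)\le-c'\bar y .$$
The same holds for $D<0$ by symmetry. As $\phi\ge e^{-2\theta\Delta}\ge N^{-C}$, the pair stays within $2\Delta$ of $U$ for the whole period, without stopping, with probability at most $N^{C-c'C_1/2}\le N^{-3}$.

A union bound over pairs shows that w.h.p. only the leader ends within $\Delta$ of $U$. This leader is not $E$, which proves (B).

**(C) A lead grows and persists.** *Suppose that at a stopping time $o(\ell)$ an answer $a$ leads all others by $\Delta\gg\ell$, and that we are in case (i), or in case (ii) with $a=E$. Fix a small $\delta>0$. Then w.h.p., from a time $o(\ell)$ until $t_N$, the lead exceeds $(1-\delta)N$ if $n=o(N)$, and $(p-\delta)N$ if $n/N$ is bounded below.*

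We may assume $\Delta=o(N)$. Let $g$ start at $\Delta/2$ and follow $\dot g=c_1g^2/(2N)$ until it reaches the stated level, where it remains. This takes a time $O(N/\Delta)=o(\ell)$.

Suppose all gaps from $a$ are at least $g$, and one of them satisfies $D\le g+\ell$. Then $1-y_a\ge(1-D/N)/2\ge\delta/3$. By (5) and (7), the bracket in (6) is at least
$$cg\big[(1-y_a)(y_a-y_b)+y_b\big]\ge c\,\delta\,gy_a/3 .$$

In case (i), the other terms of (6) are $O(n)=O(\ell y_a)=o(gy_a)$. In case (ii), they equal $n(p-D/N-o(1))$. If $n=o(N)$, this is nonnegative for $g\le pN/2$ and is $o(gy_a)$ beyond. If $n/N$ is bounded below, it is at least $cN$.

In all cases $\mathcal LD\ge c_1gy_a$ for a suitable $c_1>0$. Since $y_a\ge g/N$, we get $\mathcal LD-\dot g\ge c_1\Delta y_a/4$, which is (10). A union bound over the gaps proves (C).

Statements (A), (B) and (C) give the theorem for $n=o(N)$. If $n/N$ is bounded below, then (C) and (7) give, w.h.p. throughout $[t_N/2,t_N]$,
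$$y_E\ge p-\delta,\qquad\rho_E\ge y_E+c(p-\delta)\,y_E(1-y_E),$$
with $c$ depending only on $K$. For small $\delta$, the last expression exceeds $p$ by a constant. Each herder updates at rate one, so
$$q(n)=\int_0^{t_N}e^{-(t_N-t)}\langle\rho_E(t)\rangle\,dt+o(1).$$
Hence $\liminf q(n)>p$, and the theorem is proved.

We can now let the agents choose whether to be informed, with the probability of being right as their payoff, as in Ref. [2]. A profile with $n$ informed agents is a Nash equilibrium exactly when $q(n-1)\le p\le q(n)$. The first condition is void for $n=0$, and the second for $n=N$. The least $n$ with $q(n)\ge p$ is an equilibrium, so one exists for large $N$.

Part (i) excludes $pn\le(1-\varepsilon)z_c$, and part (ii) excludes $p(n-1)\ge(1+\varepsilon)z_c$. Therefore *every pure Nash equilibrium has*
$$n^*=(1+o(1))\,z_c/p \tag{17}$$
*informed agents.* Self-interest thus places the population at the threshold. Raising the number of informed agents by any fixed percentage would make almost everyone right w.h.p.

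The constant can be evaluated in closed form when $M\gg\sqrt{N/\ln N}$, which includes a continuum of answers. Here $\alpha=0$, and
$$T_\infty(h)=\int_0^\infty\frac{du}{\sqrt{u^4+4hu}}=\frac J{(4h)^{1/3}},\qquad J=\frac{\Gamma(1/6)\Gamma(1/3)}{3\sqrt\pi}=\frac{\Gamma(1/3)^3}{2^{1/3}\sqrt3\,\pi}.$$
With $A=\infty$ we have $W\propto h^{2/3}$, so $I_\infty=hT_\infty/2$. Then (2) gives $T_\infty(h_*)^2=J^3/4$. Since $\Theta(\zeta)=\pi/(2\sqrt\zeta)$, we find $\zeta_0=\pi^2/J^3$, that is
$$n^*\sim\frac{6\sqrt3\,\pi^5}{\Gamma(1/3)^9}\,\frac{\ln N}p=0.4475\ldots\times\frac{\ln N}p . \tag{18}$$
The sample size has dropped out, because a larger $K$ speeds up the truth and its luckiest rival by the same factor.

In conclusion, when herders resample their peers and errors are uniformly spread, the number of agents who choose to be informed depends strongly on how open the question is. It is of order $\sqrt{N\ln M}/M$ for $1\ll M\ll\sqrt{N/\ln N}$, and of order $\ln N$ from there on, with the constants given by (2), (3) and (17). These results are asymptotic and do not resolve the window around the threshold. They also do not cover the averaging rule simulated for continuous forecasts in Ref. [2]. Whether the logarithmic law survives when each herder keeps the same peers remains open.

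**References**

[1] S. Bikhchandani, D. Hirshleifer and I. Welch, J. Polit. Econ. **100**, 992 (1992).

[2] P. Curty and M. Marsili, *Phase coexistence in a forecasting game*, J. Stat. Mech. P03013 (2006); arXiv:physics/0506151.

[3] A. Veglio and M. Marsili, *Stochastic analysis of an agent-based model*, arXiv:0705.4025 (2007).

[4] W. Pickering, B. K. Szymanski and C. Lim, *Analysis of the high dimensional naming game with committed minorities*, arXiv:1512.03390 (2015).

[5] C. Cooper, F. Mallmann-Trenn, T. Radzik, N. Shimizu and T. Shiraga, *Asynchronous 3-Majority dynamics with many opinions*, arXiv:2410.11172 (2024).

[6] F. d'Amore, J. Rybicki, N. Shimizu, T. Shiraga and R. Vacus, *Nearly-optimal time-sample trade-off in consensus dynamics*, arXiv:2610.40562 (2026).

[7] M. Ghaffari and J. Lengler, *Nearly-tight analysis for 2-choice and 3-majority consensus dynamics*, Proc. PODC (2018).

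[8] D. A. Freedman, Ann. Probab. **3**, 100 (1975); for continuous time, S. van de Geer, Ann. Statist. **23**, 1779 (1995).

[9] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998), Sec. 2.3.
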